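\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\begin{center}
{\large\bf A short proof of the efficiency of minimum disparity estimators\\ in controlled branching processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Gonz\'alez, Minuesa and del Puerto showed that minimum disparity estimators of the offspring parameter of a supercritical controlled branching process are asymptotically normal and efficient when the family tree is observed. We give a short, self-contained proof that treats bounded disparities and the Hellinger distance together. The offspring numbers are read from one independent sequence, and the estimator differs from an average of scores by at most a convex function of the empirical distribution. Doob's inequality then reduces the control of this error to a binomial variance at a fixed sample size. In the Hellinger case, the derivative of the root probabilities need not be summable.

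\vspace{6pt}
\noindent{\it Key words and phrases:} Asymptotic efficiency, controlled branching process, Hellinger distance, minimum disparity estimation, reverse submartingale.
\end{quotation}

\section{Introduction}

A branching process describes a population whose members reproduce independently according to a common law. In a controlled branching process (CBP), a model that goes back to Yanev (1975), a random mechanism decides how many progenitors each generation has. This allows for immigration and emigration.

When the family tree is observed, the offspring law can be estimated by relative frequencies, whose asymptotic behaviour is described in Gonz\'alez, Minuesa and del Puerto (2016). A robust way of fitting a parametric model to these frequencies is to minimize a disparity. For independent and identically distributed (i.i.d.) data, this method was developed by Beran (1977), Simpson (1987), Lindsay (1994), Basu, Sarkar and Vidyashankar (1997) and Park and Basu (2004). Sriram and Vidyashankar (2000) treated the Hellinger distance for Bienaym\'e--Galton--Watson processes. Gonz\'alez, Minuesa and del Puerto (2015), henceforth GMP, extended the theory to CBPs and to other disparities. Their main result, Theorem 5, is the asymptotic efficiency of the estimators, and the Bayesian theory of Gonz\'alez, Minuesa, del Puerto and Vidyashankar (2021) builds on it. All our references to GMP are to the arXiv version.

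The proof in GMP, the only one we know, has two branches. For bounded disparities, it quotes a central limit theorem for random sums. It then controls the remainder by uniform integrability, using the asymptotic normality of each relative frequency and a bound on the expected number of progenitors. For the Hellinger distance, it quotes an expansion from Sriram and Vidyashankar (2000) and proves a second central limit theorem by a martingale argument in the manner of Heyde and Brown (1971). Both branches use the growth and consistency theorems of Gonz\'alez, Minuesa and del Puerto (2016).

Our aim is to prove the whole theorem without these results. We list the offspring numbers in a single i.i.d.\ sequence, so that the branching structure only determines the sample size. The strong law of large numbers then gives both consistency and the growth of the sample size. The remainder is bounded by a convex function of the empirical distribution, so it suffices to compute its mean at a nonrandom sample size. The linear term is the same for all the disparities, and the ordinary central limit theorem applies to it because the sample size at generation $n$ is asymptotically known at generation $n/2$. The probabilistic tools are all found in a textbook such as Durrett (2019).

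Several ingredients are borrowed. The single sequence is a classical device in branching process inference (see Dion (1974)), and GMP use it for the linear term of their first branch. The expansion of the estimating equation follows Beran (1977), Lindsay (1994) and GMP. Under a summability condition, the estimate of the remainder at a fixed sample size goes back to Simpson (1987) and Lindsay (1994). The fact that convex functions of empirical distributions are reverse submartingales is in Manole and Ramdas (2023), extending Pollard (1981). The limit law of the linear term is a case of the random-index theorems of Anscombe (1952), R\'enyi (1960), Blum, Hanson and Rosenblatt (1963) and Dion (1974). We prove each of these facts in the form needed. What we add is the reduction of the whole theorem to them, and an estimate showing that the Hellinger case needs no summability condition.

Section 2 describes the model and Section 3 the estimators. The main theorem is stated in Section 4. Section 5 gives an example and Section 6 concludes. The proofs are collected in the Appendix.

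\section{The probability model}

Let $Z_0$ be a fixed nonnegative integer and put
\begin{equation}\label{model}
Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\qquad n\geq0,
\end{equation}
where an empty sum is zero. The offspring numbers $X_{nj}$ are i.i.d.\ on the nonnegative integers, with law $p=\{p_k\}_{k\geq0}$, mean $m$ and finite variance. The controls $\{\phi_n(k)\}_{k\geq0}$, $n\geq0$, are independent processes with nonnegative integer values and the same one-dimensional laws. They are independent of the offspring numbers, and $\phi_n(k)$ has finite mean $\varepsilon(k)$ and finite variance $\sigma^2(k)$.

We take $p=p(\theta_0)$ in a family $\{p(\theta):\theta\in\Theta\}$, $\Theta\subseteq\R$, and wish to estimate $\theta_0$. This is the setting of GMP, whose labels (A1)--(A6) we keep for the assumptions below.

\section{Minimum disparity estimation}

Let $\Gamma$ be the set of laws on the nonnegative integers. Given a strictly convex, three times differentiable function $G$ on $[-1,\infty)$ with $G(0)=0$, the associated \emph{disparity} and \emph{residual adjustment function} are
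\[
\rho(q,\theta)=\sum_k p_k(\theta)\,G\Big(\frac{q_k}{p_k(\theta)}-1\Big),\qquad
A(\delta)=(1+\delta)G'(\delta)-G(\delta).
\]
By Jensen's inequality, $\rho\geq0$. The definition presupposes $p_k(\theta)>0$; indices at which the whole family vanishes are discarded, also in the definition of $\Gamma$.

As in GMP, we standardize so that $A(0)=0$ and $A'(0)=1$. This presupposes $G''(0)>0$ and amounts to replacing $G$ by $(G(\delta)-G'(0)\delta)/G''(0)$. It multiplies $\rho$ by a positive constant and changes $A$ affinely. Write $s(\theta)=\{p_k(\theta)^{1/2}\}_{k\geq0}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $l_2$. The standardized \emph{squared Hellinger distance} is
\begin{equation}\label{HD}
HD(q,\theta)=4-4\langle q^{1/2},s(\theta)\rangle,\qquad\text{with}\quad A(\delta)=2\big((1+\delta)^{1/2}-1\big).
\end{equation}
For this disparity we impose no condition on the supports.

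Let $T^\rho(q)$ be a minimizer of $\rho(q,\cdot)$ on $\Theta$, chosen by any fixed rule. If there is no minimizer, give it an arbitrary value. We write $p\in\hat\Gamma_\rho$ if $\rho(p,\cdot)$ has a unique minimizer and there are a compact set $C_\rho\subseteq\Theta$ and a point $\theta^*\in C_\rho$ with
\[
\inf_{\theta\in\Theta\setminus C_\rho}\rho(p,\theta)>\rho(p,\theta^*).
\]
The first two assumptions are:
\begin{itemize}
\item[(A1)] $G$ (before standardization) and $G'$ are bounded on $[-1,\infty)$.
\item[(A2)] Each $p_k(\cdot)$ is continuous on $C_\rho$.
\end{itemize}

\begin{theorem}\label{thm:cont}
Assume (A2), $p\in\hat\Gamma_\rho$, and either (A1) or $\rho=HD$. If $q_n\in\Gamma$ and $q_n\to p$ coordinatewise, then $\rho(q_n,\cdot)$ has a minimizer for all large $n$, and $T^\rho(q_n)\to\theta_0$.
\end{theorem}

This is the part of Theorems 2 and 3 of GMP that we need. The standard argument is included in the Appendix.

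\section{Asymptotic efficiency}

Suppose that the family tree is observed up to generation $n$. The total number of progenitors, and the proportion of them with $k$ children, are
\[
\Delta_{n-1}=\sum_{l=0}^{n-1}\phi_l(Z_l),\qquad
\hat p_{n,k}=\frac1{\Delta_{n-1}}\sum_{l=0}^{n-1}\sum_{j=1}^{\phi_l(Z_l)}\mathbf 1_{\{X_{lj}=k\}},
\]
with $\hat p_n$ equal to some fixed law if $\Delta_{n-1}=0$. The \emph{minimum disparity estimator} is $\tilde\theta_n^\rho=T^\rho(\hat p_n)$. It is a random variable because $\hat p_n$ takes countably many values.

Put $\D=\{Z_n\to\infty\}$ and $P_\D=P[\,\cdot\mid\D]$. The assumption on the process is:
\begin{itemize}
\item[(A3)] The limit $\tau=\lim_k\varepsilon(k)/k$ exists and is finite, $\sigma^2(k)/k$ is bounded for $k\geq1$, and $\tau_m=\tau m>1$. Moreover, $P[\D]>0$, and $\tau_m^{-n}Z_n$ converges almost surely (a.s.) to a finite variable $W$ with $\{W>0\}=\D$ a.s.
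\end{itemize}
From now on each $p_k(\cdot)$ is twice continuously differentiable. We write $u(\theta,k)=p_k'(\theta)/p_k(\theta)$ for the score and $I(\theta_0)=4\|s'(\theta_0)\|_2^2$ for the Fisher information. The remaining assumptions are:
\begin{itemize}
\item[(A4)] For $\theta$ in an open interval around $\theta_0$, the sequences $|p_k'(\theta)|$, $|p_k''(\theta)|$ and $u(\theta,k)^2p_k(\theta)$ are dominated by summable sequences that do not depend on $\theta$.
\item[(A5)] $A(\delta)$, $A'(\delta)$, $(1+\delta)A'(\delta)$ and $(1+\delta)A''(\delta)$ are bounded on $[-1,\infty)$.
\item[(A6)] The map $s:\operatorname{int}(\Theta)\to l_2$ is twice differentiable in norm.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume (A2), (A3) and $p=p(\theta_0)\in\hat\Gamma_\rho$, with $\theta_0\in\operatorname{int}(\Theta)$ and $I(\theta_0)>0$. Suppose that either
\begin{enumerate}
\item[(i)] (A1), (A4) and (A5) hold and $s'(\theta_0)\in l_1$; or
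\item[(ii)] $\rho=HD$ and (A6) holds.
\end{enumerate}
Then, under $P_\D$, $\tilde\theta_n^\rho\to\theta_0$ a.s.\ and
\begin{equation}\label{eff}
\Delta_{n-1}^{1/2}\big(\tilde\theta_n^\rho-\theta_0\big)\xrightarrow{d}N\big(0,I(\theta_0)^{-1}\big).
\end{equation}
\end{theorem}

Both cases are proved together in the Appendix.

\begin{remark}
Theorem \ref{thm:main} contains Theorem 5 of GMP. In their part (i), the conditions $\theta_0\in\operatorname{int}(\Theta)$ and $I(\theta_0)>0$ are implicit in (A4) and \eqref{eff}. They also require (A4) at every parameter value, and two continuity conditions, their (4.2) and (4.3), which we do not need to assume. In their part (ii), $\theta_0\in\operatorname{int}(\Theta)$ is assumed, and their condition $\sum_ks_k''(\theta_0)p_k^{1/2}<0$ is equivalent to $I(\theta_0)>0$ by \eqref{sphere} below.
\end{remark}

\section{An example}

To bound the remainder in case (ii), GMP refer back to their argument for case (i), which uses $s'(\theta_0)\in l_1$. This condition does not follow from the hypotheses of (ii). Take $\Theta=C_\rho=[-1,1]$, $\theta_0=0$ and
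\[
s(\theta)=\frac{g(\theta)}{\|g(\theta)\|_2},\qquad
g_k(\theta)=\frac{2+\sin(\theta\sqrt k)}{(k+2)^{3/2}\log(k+2)},\quad k\geq0.
\]
Both $k^2g_k(\theta)^2$ and $g_k''(\theta)^2$ are at most $9/((k+2)\log^2(k+2))$. Hence the offspring variance is finite, and (A6) holds by dominated convergence. The ratio $s_1(\theta)/s_0(\theta)$ has a positive derivative, so $p\in\hat\Gamma_{HD}$ and $I(0)>0$. With $Z_0=1$ and $\phi_n(k)=ck$ for an integer $c>1/m$, we obtain a supercritical Bienaym\'e--Galton--Watson process with finite variance, which satisfies (A3). Thus Theorem \ref{thm:main}(ii) applies. However, $g(0)\in l_1$ and $g_k'(0)\sim1/(k\log k)$, so $s'(0)\notin l_1$.

The last paragraph of the proof of Lemma \ref{lem:rem} is needed only for families of this kind.

\section{Concluding remark}

The proof uses two properties of the control mechanism: it is independent of the offspring numbers, and $\tau_m^{-n}Z_n$ has a finite positive limit on $\D$ for some constant $\tau_m>1$. No moment of $\phi_n(k)$, $Z_n$ or $\Delta_n$ is computed. Theorem \ref{thm:main} therefore holds for any controls with these two properties and $P[\D]>0$, even if they are dependent across generations or their laws change with time.

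\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

Throughout, $K$ denotes a finite constant whose value may change.

\subsection*{Proof of Theorem \ref{thm:cont}}

Under (A1), $G$ is convex and bounded, hence nonincreasing. Together with the tangent line inequality, this gives $-G(-1)\leq A(\delta)\leq-G(\delta)$. So the function $(x,y)\mapsto yG(x/y-1)$ has bounded partial derivatives, namely $G'(x/y-1)$ and $-A(x/y-1)$. It follows that, with $\gamma=1$,
\[
|\rho(q,\theta)-\rho(\bar q,\bar\theta)|\leq K\big(\|q-\bar q\|_1^\gamma+\|p(\theta)-p(\bar\theta)\|_1^\gamma\big).
\]
For $HD$ the same bound holds with $\gamma=1/2$, by \eqref{HD} and $(\sqrt x-\sqrt y)^2\leq|x-y|$. By Scheff\'e's lemma, every $\rho(q,\cdot)$ is therefore continuous on $C_\rho$, and $\rho(q_n,\cdot)\to\rho(p,\cdot)$ uniformly on $\Theta$.

Fix $\epsilon>0$. Since $\rho(p,\theta_0)=0$ and $p\in\hat\Gamma_\rho$, the compact set $C_\rho\cap[\theta_0-\epsilon,\theta_0+\epsilon]$ contains $\theta_0$, and outside it $\rho(p,\cdot)$ is bounded below by some $c>0$. For large $n$ we have $\rho(q_n,\theta)>c/2>\rho(q_n,\theta_0)$ for all $\theta$ outside this set. Thus minimizers exist, and all of them lie in the set. \qed

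\subsection*{Proof of Theorem \ref{thm:main}}

We omit the argument $\theta_0$ from $s$, $s'$, $s''$ and $I$. Put $u_k=u(\theta_0,k)$ if $p_k>0$, and $u_k=0$ otherwise. In the latter case $s_k(\cdot)$ has a minimum at $\theta_0$, so $s_k'=0$. Thus $2s_k'=u_ks_k$ for every $k$. In case (ii), differentiating $\|s(\theta)\|_2^2=1$ twice gives
\begin{equation}\label{sphere}
\langle s,s'\rangle=0,\qquad 4\langle s,s''\rangle=-I.
\end{equation}
In case (i), (A4) allows us to differentiate $\sum_kp_k(\theta)=1$ termwise. So in both cases
\[
\sum_ku_kp_k=0,\qquad \sum_ku_k^2p_k=I<\infty.
\]
The error of the linear approximation will be measured by
\[
R(q)=\sum_k|u_k|\big(q_k^{1/2}-p_k^{1/2}\big)^2 .
\]
We need two lemmas, neither of which involves the branching process.

\begin{lemma}\label{lem:exp}
Let $q_n\in\Gamma$ have finite supports and converge to $p$ coordinatewise, and put $\theta_n=T^\rho(q_n)$. There are numbers $I_n\to I$, with $I_n$ a function of $q_n$, and a constant $B$ depending only on $\rho$, such that for all large $n$
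\[
\Big|I_n(\theta_n-\theta_0)-\sum_ku_kq_{n,k}\Big|\leq B\,R(q_n).
\]
\end{lemma}

\begin{proof}
Let $\Psi_n(\theta)=-\partial\rho(q_n,\theta)/\partial\theta$. In case (ii), $\Psi_n(\theta)=4\langle q_n^{1/2},s'(\theta)\rangle$. In case (i), with $\delta_k=q_{n,k}/p_k(\theta)-1$,
\[
\Psi_n(\theta)=\sum_kp_k'(\theta)A(\delta_k),\qquad
\Psi_n'(\theta)=\sum_k\big[p_k''(\theta)A(\delta_k)-u(\theta,k)^2p_k(\theta)(1+\delta_k)A'(\delta_k)\big].
\]
Indeed, by (A4) and (A5), both series are dominated near $\theta_0$ by a summable sequence independent of $n$ and $\theta$.

By Theorem \ref{thm:cont}, $\theta_n\to\theta_0$, and so $\Psi_n(\theta_n)=0$ for large $n$. Hence $\Psi_n(\theta_0)=I_n(\theta_n-\theta_0)$, where
\[
I_n=-\frac{\Psi_n(\theta_n)-\Psi_n(\theta_0)}{\theta_n-\theta_0},
\]
and we set $I_n=I$ when this quotient is undefined. In case (i), the quotient equals $-\Psi_n'(\theta_n^*)$ for some $\theta_n^*\to\theta_0$. At these points each $\delta_k$ tends to $0$, so $I_n\to I$ by dominated convergence. In case (ii), $q_n^{1/2}\to s$ in $l_2$, so $I_n\to-4\langle s,s''\rangle=I$.

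Next we use Lindsay's inequality
\begin{equation}\label{lindsay}
|A(t^2-1)-(t^2-1)|\leq B(t-1)^2,\qquad t\geq0.
\end{equation}
In case (ii) it is an identity with $B=1$. In case (i) it holds because the left side is continuous, is $O((t-1)^2)$ at $t=1$ by Taylor's formula, and is $O(t^2)$ at infinity. In both cases
\[
\Psi_n(\theta_0)=\sum_{k:\,p_k>0}u_kp_k\,A(q_{n,k}/p_k-1),
\]
where in case (ii) we have used $\langle s,s'\rangle=0$. Apply \eqref{lindsay} with $t^2=q_{n,k}/p_k$ and recall that $\sum_ku_kp_k=0$.
\end{proof}

\begin{lemma}\label{lem:rem}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with law $p$, and let $Q_j$ be the empirical distribution of $\xi_1,\ldots,\xi_j$. Then $r^{1/2}\sup_{j\geq r}R(Q_j)\to0$ in probability as $r\to\infty$.
\end{lemma}

\begin{proof}
By symmetry, $E[Q_{j,k}\mid Q_{j+1},Q_{j+2},\ldots]=Q_{j+1,k}$. Each summand of $R(q)$ is convex in $q_k$, so $R(Q_j)$ is a nonnegative reverse submartingale. Doob's inequality gives
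\[
P\Big[\sup_{j\geq r}R(Q_j)>\lambda\Big]\leq\lambda^{-1}E[R(Q_r)],\qquad\lambda>0.
\]
It therefore suffices to show that $r^{1/2}E[R(Q_r)]\to0$.

All sums below are over the indices with $p_k>0$. We have $(\sqrt x-\sqrt y)^2\leq\min\{(x-y)^2/y,\,x+y\}$, and $Q_{r,k}$ has mean $p_k$ and variance at most $p_k/r$. Hence
\begin{equation}\label{mean}
r^{1/2}E[R(Q_r)]\leq r^{1/2}\sum_k|u_k|\min\{r^{-1},2p_k\}\leq4\sum_k|s_k'|\,w_{r,k},
\end{equation}
where $w_{r,k}=\min\{(rp_k)^{1/2},(rp_k)^{-1/2}\}$. These weights are at most $1$ and tend to $0$ for each $k$. Dominated convergence settles case (i).

In case (ii) we bound $s'$ by using the nonnegativity of $s(\cdot)$, as in the inequality of Glaeser (1963). By (A6) and the mean value inequality, $s(\theta_0\pm h)=s\pm hs'+b^\pm$ with $\|b^\pm\|_2\leq Kh^2$ for small $h>0$. Both vectors $s(\theta_0\pm h)$ are nonnegative, so
\[
h|s_k'|\leq s_k+|b_k^+|+|b_k^-|.
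\]
Put $a_r=r^{-1/3}\sum_k\min\{1,rp_k\}$. Note that $s_kw_{r,k}=r^{-1/2}\min\{1,rp_k\}$ and $w_{r,k}^2\leq\min\{1,rp_k\}$. Taking $h=r^{-1/6}$ and using the Cauchy--Schwarz inequality, we get
\[
\sum_k|s_k'|w_{r,k}\leq h^{-1}\sum_ks_kw_{r,k}+Kh\Big(\sum_kw_{r,k}^2\Big)^{1/2}\leq a_r+Ka_r^{1/2}.
\]
For any $\epsilon>0$, splitting the sum that defines $a_r$ at $\epsilon r^{1/3}$ gives
\[
a_r\leq r^{-1/3}+\epsilon+\epsilon^{-2}\sum_{k>\epsilon r^{1/3}}k^2p_k .
\]
The offspring variance is finite, so $a_r\to0$, and the right side of \eqref{mean} tends to $0$.
\end{proof}

We now turn to the process. Write $N_n=\Delta_{n-1}$.

\medskip\noindent\emph{Step 1: one sequence of offspring numbers.}
Take $\xi_1,\xi_2,\ldots$ as in Lemma \ref{lem:rem}, independent of the controls, and assign them to the progenitors in order:
\[
N_0=0,\qquad N_{n+1}=N_n+\phi_n(Z_n),\qquad Z_{n+1}=\sum_{N_n<j\leq N_{n+1}}\xi_j.
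\]
Given the controls, any admissible list $(x_j)$ of offspring numbers for the first $n$ generations has probability $\prod_jp_{x_j}$, both here and in \eqref{model}. The observations thus have the same law in the two constructions, and we may use the new one. In it, $\hat p_n=Q_{N_n}$ whenever $N_n\geq1$, and
\[
Z_1+\cdots+Z_n=\xi_1+\cdots+\xi_{N_n}.
\]
Almost surely on $\D$, the left side is asymptotic to $W\tau_m^{n+1}/(\tau_m-1)$. Hence $N_n\to\infty$, and by the strong law the right side is asymptotic to $mN_n$. Therefore
\begin{equation}\label{growth}
\tau_m^{-n}N_n\to V=\frac{\tau_mW}{m(\tau_m-1)}\in(0,\infty)\qquad P_\D\text{-a.s.}
\end{equation}
The strong law also gives $\hat p_n\to p$ coordinatewise, so $\tilde\theta_n^\rho\to\theta_0$ $P_\D$-a.s.\ by Theorem \ref{thm:cont}. Put $S_j=u_{\xi_1}+\cdots+u_{\xi_j}$. By Lemma \ref{lem:exp}, $P_\D$-a.s.\ we have $I_n\to I$ and, for large $n$,
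\begin{equation}\label{key}
\big|I_nN_n^{1/2}(\tilde\theta_n^\rho-\theta_0)-N_n^{-1/2}S_{N_n}\big|\leq B\,N_n^{1/2}R(Q_{N_n}).
\end{equation}

\medskip\noindent\emph{Step 2: the remainder.}
Fix $\eta\in(0,1)$ and let $r=\lceil\eta\tau_m^n\rceil$. On the event $\{\eta\leq\tau_m^{-n}N_n\leq\eta^{-1}\}$,
\[
N_n^{1/2}R(Q_{N_n})\leq\eta^{-1}r^{1/2}\sup_{j\geq r}R(Q_j).
\]
By \eqref{growth}, the lower limit of the $P_\D$-probability of this event tends to $1$ as $\eta\to0$. By Lemma \ref{lem:rem}, the right side of \eqref{key} therefore tends to $0$ in $P_\D$-probability.

\medskip\noindent\emph{Step 3: the linear term.}
Let $\F_j$ be generated by all the controls and by $\xi_1,\ldots,\xi_j$. By induction, each $N_l$ is a finite stopping time and $Z_l$ is $\F_{N_l}$-measurable. Put
\[
l=\lfloor n/2\rfloor,\qquad \nu_n=n+\lfloor\tau_m^{\,n-l}N_l\rfloor,\qquad S_j^*=S_{N_l+j}-S_{N_l}.
\]
Then $\nu_n$ is $\F_{N_l}$-measurable, while the random walk $S^*$ is a copy of $S$ independent of $\F_{N_l}$. By \eqref{growth} and the strong law, $P_\D$-a.s.,
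\[
\frac{N_n}{\nu_n}\to1,\qquad\frac{N_n-N_l}{\nu_n}\to1,\qquad S_{N_l}=o(N_l)=o(\nu_n^{1/2}).
\]
For $\epsilon>0$ and $\eta\in(0,1)$, Kolmogorov's inequality, applied conditionally on $\F_{N_l}$, gives
\[
P\Big[\max_{|j-\nu_n|\leq\eta\nu_n}|S_j^*-S_{\nu_n}^*|>\epsilon\nu_n^{1/2}\Big]\leq2\eta I/\epsilon^2 .
\]
Since $S_{N_n}=S_{N_l}+S^*_{N_n-N_l}$ and $\eta$ is arbitrary, the difference between $N_n^{-1/2}S_{N_n}$ and $U_n=\nu_n^{-1/2}S_{\nu_n}^*$ tends to $0$ in $P_\D$-probability.

Let $\chi$ be the characteristic function of $u_{\xi_1}$. By L\'evy's zero--one law, $P[\D\mid\F_{N_l}]\to\mathbf 1_\D$ in $L^1$. Conditioning on $\F_{N_l}$, and using $\nu_n\geq n$ with the ordinary central limit theorem, we obtain for every real $t$
\[
E\big[\mathbf 1_\D\,e^{itU_n}\big]
=E\big[P[\D\mid\F_{N_l}]\,\chi(t\nu_n^{-1/2})^{\nu_n}\big]+o(1)\longrightarrow P[\D]\,e^{-It^2/2}.
\]
Thus $N_n^{-1/2}S_{N_n}\xrightarrow{d}N(0,I)$ under $P_\D$. Together with \eqref{key}, Step 2 and Slutsky's theorem, this proves \eqref{eff}. \qed

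\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Anscombe, F. J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} \textbf{48}, 600--607.
\item Basu, A., Sarkar, S. and Vidyashankar, A. N. (1997). Minimum negative exponential disparity estimation in parametric models. \emph{J. Statist. Plann. Inference} \textbf{58}, 349--370.
\item Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} \textbf{5}, 445--463.
\item Blum, J. R., Hanson, D. L. and Rosenblatt, J. I. (1963). On the central limit theorem for the sum of a random number of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{1}, 389--393.
\item Dion, J.-P. (1974). Estimation of the mean and the initial probabilities of a branching process. \emph{J. Appl. Probab.} \textbf{11}, 687--694.
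\item Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press.
\item Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} \textbf{13}, 203--210.
\item Gonz\'alez, M., Minuesa, C. and del Puerto, I. (2015). Minimum disparity estimation in controlled branching processes. arXiv:1511.06400. Journal version: \emph{Electron. J. Stat.} \textbf{11} (2017), 295--325.
\item Gonz\'alez, M., Minuesa, C. and del Puerto, I. (2016). Maximum likelihood estimation and expectation--maximization algorithm for controlled branching processes. \emph{Comput. Statist. Data Anal.} \textbf{93}, 209--227.
\item Gonz\'alez, M., Minuesa, C., del Puerto, I. and Vidyashankar, A. N. (2021). Robust estimation in controlled branching processes: Bayesian estimators via disparities. \emph{Bayesian Anal.} \textbf{16}, 1009--1037.
\item Heyde, C. C. and Brown, B. M. (1971). An invariance principle and some convergence rate results for branching processes. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{20}, 271--278.
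\item Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} \textbf{22}, 1081--1114.
\item Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Trans. Inform. Theory} \textbf{69}, 4641--4658.
\item Park, C. and Basu, A. (2004). Minimum disparity estimation: asymptotic normality and breakdown point results. \emph{Bull. Inform. Cybernet.} \textbf{36}, 19--33.
\item Pollard, D. (1981). Limit theorems for empirical processes. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{57}, 181--195.
\item R\'enyi, A. (1960). On the central limit theorem for the sum of a random number of independent random variables. \emph{Acta Math. Acad. Sci. Hungar.} \textbf{11}, 97--102.
\item Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. \emph{J. Amer. Statist. Assoc.} \textbf{82}, 802--807.
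\item Sriram, T. N. and Vidyashankar, A. N. (2000). Minimum Hellinger distance estimation for supercritical Galton--Watson processes. \emph{Statist. Probab. Lett.} \textbf{50}, 331--342.
\item Yanev, N. M. (1975). Conditions for degeneracy of $\varphi$-branching processes with random $\varphi$. \emph{Theory Probab. Appl.} \textbf{20}, 421--428.
\end{list}
\endgroup

\end{document}
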